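# A Half-Rank Threshold for Generic Uniqueness in Monotone Analytic Weighted Complementarity Problems over Irreducible Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone weighted complementarity problem (WCP) has at most one solution when its weight is interior to the cone. We ask how small the rank of the weight may be when the problem is fixed and only the weight is generic. For maximal monotone problems defined by affine or real analytic equations on a simple Euclidean Jordan algebra of rank $n\ge2$, the answer is $\lfloor n/2\rfloor$. For almost every idempotent of this rank, all weights whose support contains it give at most one solution. In contrast, one strictly feasible affine problem has infinitely many solutions for every weight of smaller rank. We also find the least possible codimension of the exceptional idempotents in each rank up to $n-2$, and we show that continuous differentiability cannot replace analyticity. For affine problems, the same threshold governs nonsingularity of the smoothing Newton Jacobian at strictly complementary solutions. Without strict complementarity, nonsingularity can fail for real symmetric matrices on an open set of weights in each rank from $1$ to $n-3$, although the solution is unique.

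**Keywords** Weighted complementarity problem · Symmetric cone · Low-rank weight · Generic uniqueness · Jacobian nonsingularity

**Mathematics Subject Classification** 90C33 · 90C22 · 90C31

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $n$ with cone of squares $\mathcal K$. For a map $F:\mathbb V\times\mathbb V\times\mathbb R^m\to\mathbb V\times\mathbb R^m$ and a weight $w\in\mathcal K$, Potra's weighted complementarity problem [10] is the system

$$\text{(WCP)}\qquad x\in\mathcal K,\quad s\in\mathcal K,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1.1}$$

Uniqueness will always refer to the pair $(x,s)$. The choice $w=0$ gives an ordinary complementarity problem, which may have many solutions even when it is monotone. Interior weights behave differently. Under monotonicity and some auxiliary hypotheses, Monteiro and Pang [9] proved for the semidefinite cone that $(x,s,y)\mapsto(x\circ s,F(x,s,y))$ is a homeomorphism over such weights. Yoshise [16] extended this to symmetric cones. Recent work on weighted central paths [8] also uses positive definite weights.

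Less is known between these extremes. Chi, Gowda and Tao [3] proved existence for all $w\in\mathcal K$ for a class of affine problems, with a uniqueness theorem for the orthant. Uniqueness for $w=0$ is known when the objective or the constraints are generic [1,5], but these results do not apply to a prescribed $F$.

Boundary weights also matter for algorithms. Tang and Zhang [14] solve (1.1), for arbitrary $w\in\mathcal K$, by a smoothing Newton method. With smoothing exponent two, their system in $z=(\mu,x,s,y)$ is $\mathcal H(z)=0$, where

$$\begin{aligned}\mathcal H(z)&=\big(\mu,\ F(x,s,y),\ \psi(\mu,x,s)\big),\\ \psi(\mu,x,s)&=x+s-\sqrt{x^2+s^2+(\tau-2)x\circ s+(4-\tau)w+4\mu^2e},\end{aligned} \tag{1.2}$$

and $\tau\in[0,4)$. The customary hypothesis for fast convergence to a zero $z^*$ is that

$$\text{every element of the Clarke Jacobian }\partial\mathcal H(z^*)\text{ is nonsingular.} \tag{1.3}$$

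They avoid it, in particular because the solution need not be unique.

This suggests a question: *if the problem is fixed and the weight is chosen at random, what rank must the weight have to force uniqueness?* Over the orthant, two zero entries are already too many, as the equations $x_1=x_2$, $s_1+s_2=2$ show. Over an irreducible cone, half of the eigenvalues may vanish. Let $\mathbb V$ be simple with $n\ge2$ and Peirce constant $d$, and let the problem be maximal monotone and real analytic (Assumption 3.1). Call an idempotent *ambiguous* if some weight whose support contains it gives more than one solution. We prove the following.

- For $\lfloor n/2\rfloor\le r\le n-1$, the ambiguous idempotents have codimension at least $d\min\{r,\,2r-n+2\}>0$ among those of rank $r$ (Theorem 1).
- One strictly feasible affine problem attains this bound for all such $r\le n-2$. It has infinitely many solutions for every weight of rank below $\lfloor n/2\rfloor$ (Theorem 2).
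- If the problem is strictly feasible, then for almost every idempotent of rank $\lfloor n/2\rfloor$, the solutions are parametrized homeomorphically by all weights whose support contains it (Theorem 3). For a fixed analytic problem, this extends the parametrization in [9,16] to boundary weights.
- For affine problems, $\lfloor n/2\rfloor$ is also the threshold for (1.3) at solutions with $x+s\in\operatorname{int}\mathcal K$ (Theorem 5). For real symmetric matrices with $n\ge4$, condition (1.3) can fail at other solutions on an open set of weights of rank $n-3$ (Theorem 6).

We have not found an earlier rank threshold of this kind. The sign inequality behind Lemma 1 is familiar for interior weights [12,16], and we need its equality case on the boundary. The main step then shows that a family of problems with nonunique solutions produces an isotropic subspace of a nondegenerate quadratic form. Such a subspace has at most half the dimension. The form is related to the curvature term in second-order conditions for semidefinite programs [11].

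Section 2 collects the algebra, and Sect. 3 describes segments of solutions. Section 4 proves the uniqueness results, including a version for reducible cones. Section 5 treats the Jacobian, and Sect. 6 concludes.

We write $x\succeq s$ for $x-s\in\mathcal K$ and $x\succ s$ for $x-s\in\operatorname{int}\mathcal K$. The algebra of real symmetric $n\times n$ matrices is $\mathcal S^n$. Dimension means Hausdorff dimension, and "almost every" on a manifold refers to its volume.

## 2 Euclidean Jordan Algebra

The facts below are standard; see [6]. The unit is $e$, the inner product is $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, and $\mathcal L_xu=x\circ u$. The operator $P(u)=2\mathcal L_u^2-\mathcal L_{u^2}$ maps $\mathcal K$ into itself, and it preserves rank when $u$ is invertible. Its definition gives

$$2\langle x\circ u,s\circ u\rangle=\langle x\circ s,u^2\rangle+\langle x,P(u)s\rangle. \tag{2.1}$$

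A Jordan frame $\{e_1,\dots,e_n\}$ gives an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. We denote the components of $u$ by $u_{ij}=u_{ji}$. Multiplication by $\sum\lambda_ie_i$ acts on $\mathbb V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$. Hence

$$\langle e_i,P(u)e_i\rangle=\|u_{ii}\|^2,\qquad \langle e_i,P(u)e_j\rangle=\tfrac12\|u_{ij}\|^2\quad(i\ne j). \tag{2.2}$$

For an idempotent $p$, let $\mathbb V_1(p)$, $\mathbb V_{1/2}(p)$ and $\mathbb V_0(p)$ be the eigenspaces of $\mathcal L_p$. The first and last are subalgebras that annihilate each other, and multiplication by their elements preserves $\mathbb V_{1/2}(p)$. The orthogonal projection onto $\mathbb V_1(p)$ is $P(p)$, and $\mathcal K\cap\mathbb V_1(p)$ is a face of $\mathcal K$. For $x\in\mathcal K$, we have $\langle x,p\rangle=0$ exactly when $x\in\mathbb V_0(p)$.

For orthogonal idempotents $p,q$, put $\mathbb V(p,q)=\mathbb V_{1/2}(p)\cap\mathbb V_{1/2}(q)$. If $\mathbb V$ is simple, all $\mathbb V_{ij}$ with $i<j$ have the same dimension $d$, the *Peirce constant*, and

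$$\dim\mathbb V(p,q)=d\cdot\operatorname{rank}p\cdot\operatorname{rank}q. \tag{2.3}$$

The *support* $[x]$ is the sum of the spectral idempotents of $x$ with nonzero eigenvalues. In $\mathcal S^n$, it is the projector onto the range of $x$, and $d=1$. Since $\langle x\circ s,e-[s]\rangle=0$, and likewise for $x$,

$$x\circ s\in\mathcal K\ \Longrightarrow\ [x\circ s]\preceq[x]\ \text{ and }\ [x\circ s]\preceq[s]. \tag{2.4}$$

**Lemma 1** *Suppose that $x,s,x\circ s\in\mathcal K$ and $c:=x+s\succ0$. Put $v=x-s$, $p=e-[s]$ and $q=e-[x]$. Then:*

*(i) $\|\mathcal L_c^{-1}\mathcal L_v\|\le1$;*

*(ii) $p\circ q=0$;*

*(iii) if $x\circ b+s\circ a=0$ and $\langle a,b\rangle\ge0$, then $a\in\mathbb V_1(p)$ and $b\in\mathbb V_1(q)$.*

**Proof** (i) By (2.1), $\|c\circ u\|^2-\|v\circ u\|^2=4\langle x\circ u,s\circ u\rangle\ge0$ for all $u$. Thus $\mathcal L_v\mathcal L_c^{-1}$ and its adjoint $A=\mathcal L_c^{-1}\mathcal L_v$ have norm at most one.

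(ii) Decompose $x=x_1+x_{1/2}+x_0$ with respect to $p$. By (2.4), $x\circ s\in\mathbb V_0(p)$, so $s\circ x_{1/2}=0$. Since $\mathcal L_s$ is injective on $\mathbb V_{1/2}(p)$, we get $x_{1/2}=0$. Moreover, $x_1=P(p)c\succeq\varepsilon p$ for some $\varepsilon>0$. Hence $[x]=p+[x_0]$, which proves (ii). Symmetrically, $s$ has no component in $\mathbb V_{1/2}(q)$.

(iii) The hypotheses say that $a+b=A(a-b)$ and $\|a+b\|\ge\|a-b\|$. By (i), this forces $A^*A(a-b)=a-b$. For $u=\mathcal L_c^{-1}(a+b)$, we obtain $c\circ u=a+b$ and $v\circ u=a-b$. Thus

$$a=x\circ u,\qquad b=s\circ u,\qquad \langle a,b\rangle=0.$$

Both terms on the right of (2.1) are nonnegative, so $\langle x,P(u)s\rangle=0$.

Take a Jordan frame with $p=\sum_{i\in I}e_i$ and $q=\sum_{i\in J}e_i$, where $I\cap J=\emptyset$. If $i\notin J$ and $j\notin I$, then $x\succeq\varepsilon e_i$ and $s\succeq\varepsilon e_j$ for some $\varepsilon>0$. Hence $\langle e_i,P(u)e_j\rangle=0$, and (2.2) gives $u_{ij}=0$. So $u_{ij}$ can be nonzero only if both indices lie in $I$ or both lie in $J$. Therefore $u=u_p+u_q$ with $u_p\in\mathbb V_1(p)$ and $u_q\in\mathbb V_1(q)$. It follows that $a=x_1\circ u_p\in\mathbb V_1(p)$, and similarly $b\in\mathbb V_1(q)$. □

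## 3 Basic Properties of the Solution Set

### 3.1 A Reformulation by Nonexpansive Maps

Put $\mathcal M=\{(x,s):F(x,s,y)=0\text{ for some }y\}$. This set is *monotone* if $\langle x-\bar x,s-\bar s\rangle\ge0$ for any two of its points. It is *maximal monotone* if, in addition, no larger set is monotone. The problem is *strictly feasible* if $\mathcal M$ contains a pair with $x\succ0$ and $s\succ0$.

**Assumption 3.1** The set $\mathcal M$ is maximal monotone and is the zero set of a real analytic map defined on $\mathbb V\times\mathbb V$.

Three comments explain this assumption.

(i) By Minty's theorem [7], maximal monotonicity means that

$$\mathcal M=\{(x,s):x-s=N(x+s)\} \tag{3.1}$$

for a nonexpansive map $N:\mathbb V\to\mathbb V$.

(ii) The assumption holds for every affine $F$ satisfying the condition used in [14]:

$$\operatorname{rank}F'_y=m,\qquad F'(\Delta x,\Delta s,\Delta y)=0\ \Longrightarrow\ \langle\Delta x,\Delta s\rangle\ge0. \tag{3.2}$$

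Indeed, $(\Delta x,\Delta s,\Delta y)\mapsto\Delta x+\Delta s$ is injective on $\ker F'$, and $\dim\ker F'\ge\dim\mathbb V$. So this map is bijective and $F'$ is onto, which gives (3.1).

(iii) It also holds for $F=f(x)-s$ with $f$ analytic and monotone on $\mathbb V$. A further example is $F=(\nabla f(x)-s+A^*y,\ Ax-b)$ with $f$ analytic and convex on $\mathbb V$ and $Ax=b$ consistent.

By [14, Theorem 2], for $w\in\mathcal K$ we have $\psi(0,x,s)=0$ if and only if $x,s\in\mathcal K$ and $x\circ s=w$. For $\tau=0$, this reads

$$x,s\in\mathcal K,\ \ x\circ s=w\iff x+s=\rho_w(x-s),\qquad \rho_w(v):=\sqrt{v^2+4w}. \tag{3.3}$$

**Lemma 2** *The map $\rho_w$ is nonexpansive for every $w\in\mathcal K$.*

**Proof** If $w\succ0$, then $c=\rho_w(v)\succ0$ and $\rho_w'(v)=\mathcal L_c^{-1}\mathcal L_v$. By (3.3), Lemma 1(i) applies to $x=(c+v)/2$ and $s=(c-v)/2$. The general case follows by continuity in $w$. □

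### 3.2 Segments of Solutions

**Lemma 3** *Let Assumption 3.1 hold. Suppose that (1.1) has two distinct solutions, with midpoint $(x,s)$ and difference $(a,b)$. Put $p=[a]$ and $q=[b]$. Then $(x,s)$ is a solution, and*

$$p\circ q=0,\qquad p\circ s=0,\qquad q\circ x=0. \tag{3.4}$$

*Moreover, $(x+ta,s+tb)\in\mathcal M$ for all $t\in\mathbb R$, and*

$$\langle a,\bar s\rangle+\langle b,\bar x\rangle=0\qquad\text{for all }(\bar x,\bar s)\in\mathcal M. \tag{3.5}$$

**Proof** Let $c_i$ and $v_i$, for $i=0,1$, be the values of $x+s$ and $x-s$ at the two solutions. Then $c_i=\rho_w(v_i)$ and $v_i=N(c_i)$, so $\|c_1-c_0\|=\|v_1-v_0\|$. A nonexpansive map of a Euclidean space that preserves the distance between two points is affine on the segment joining them. Applying this to $\rho_w$ and $N$ shows that $(x+ta,s+tb)$ is a solution for $|t|\le1/2$. Expanding $(x+ta)\circ(s+tb)=w$ gives

$$x\circ b+s\circ a=0,\qquad a\circ b=0.$$

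By the face property, $x\pm a/2$ and $s\pm b/2$ lie in the subalgebra $\mathbb V_1([x+s])$, in which $x+s$ is invertible. Lemma 1, applied in this subalgebra, gives (3.4).

The analytic map defining $\mathcal M$ vanishes on the segment, hence on the whole line. Since $\langle a,b\rangle=\langle a,s\rangle=\langle b,x\rangle=0$, monotonicity gives, for every real $t$,

$$0\le\langle x+ta-\bar x,\ s+tb-\bar s\rangle=\langle x-\bar x,s-\bar s\rangle-t\big(\langle a,\bar s\rangle+\langle b,\bar x\rangle\big).$$

This proves (3.5). □

## 4 Uniqueness Analysis

### 4.1 The Dimension of the Ambiguous Set

For an idempotent $k$, let

$$\mathcal K_k=\{w\in\mathcal K:k\preceq[w]\}=\{w:w\succeq\varepsilon k\text{ for some }\varepsilon>0\}.$$

Thus $k$ is ambiguous if (1.1) has more than one solution for some $w\in\mathcal K_k$. Every $\mathcal K_k$ contains $\mathcal K_e=\operatorname{int}\mathcal K$.

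Let $\mathcal G_r$ be the set of idempotents of rank $r$. If $\mathbb V$ is not simple, $r$ denotes a list of ranks, one for each simple factor. This set is a compact manifold with tangent space $\mathbb V_{1/2}(k)$ at $k$. For simple $\mathbb V$, its dimension is $dr(n-r)$. Let $\mathcal A_r\subset\mathcal G_r$ be the set of ambiguous idempotents.

**Lemma 4** *Under Assumption 3.1, $\mathcal A_r$ is a countable union of $C^1$ submanifolds $\Sigma\subset\mathcal G_r$ with the following property. There are $C^1$ maps $x,s,a,b,p,q:\Sigma\to\mathbb V$ whose values at each $k$ are the objects of Lemma 3 for some weight in $\mathcal K_k$.*

**Proof** We use the o-minimal structure $\mathbb R_{\rm an}$ [15]. Its definable sets are those given by first-order formulas in polynomials and in analytic functions restricted to compact cubes. Every definable family of nonempty sets has a definable selection. The domain of a definable map is a finite union of $C^1$ submanifolds on which the map is $C^1$.

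Fix a positive integer $R$. Consider the tuples consisting of $k\in\mathcal G_r$, a weight in $\mathcal K_k$, and two distinct solutions for that weight, each of norm at most $R$. They form a definable set. Select one tuple definably over each $k$ that occurs. The support map is semialgebraic, so $x,s,a,b,p,q$ are definable functions of $k$. Decompose their domain as above and take the union over $R$. □

The next lemma contains the main argument.

**Lemma 5** *Let $\Sigma$ be as in Lemma 4, with codimension $\kappa$ in $\mathcal G_r$. At each $k\in\Sigma$,*

$$\kappa\ge\dim\mathbb V(p+q,k)-\tfrac12\big(\dim\mathbb V_{1/2}(p)+\dim\mathbb V_{1/2}(q)\big). \tag{4.1}$$

*If $\operatorname{rank}p+\operatorname{rank}q=1$, then*

$$\kappa\ge\dim\mathbb V(p+q,k). \tag{4.2}$$

*If $\operatorname{rank}p=\operatorname{rank}q=1$, then*

$$\kappa\ge\dim\mathbb V(p+q,k)-\dim\mathbb V(p,e-p-q). \tag{4.3}$$

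**Proof** By (2.4), $k\preceq[s]$ and $k\preceq[x]$. So (3.4) shows that $p,q,k$ are mutually orthogonal. Let $T\subset\mathbb V_{1/2}(k)$ be the tangent space of $\Sigma$. A dot denotes differentiation along $\dot k\in T$.

*Part 1: two identities.* For $k,k'\in\Sigma$, apply (3.5) at $k$ to the line associated with $k'$. This gives

$$\begin{aligned}\langle a(k),s(k')\rangle+\langle b(k),x(k')\rangle&=0,\\ \langle a(k),b(k')\rangle+\langle b(k),a(k')\rangle&=0.\end{aligned}$$

Differentiate once in $k$ and once in $k'$, and then set $k'=k$. We obtain

$$\langle\dot a,\dot s\rangle+\langle\dot b,\dot x\rangle=0,\qquad\langle\dot a,\dot b\rangle=0. \tag{4.4}$$

Differentiating $p^2=p$ shows that $\dot p\in\mathbb V_{1/2}(p)$. Let $h$ be any of $s,b,k$. Differentiate $p\circ a=a$ and $p\circ h=0$, and take Peirce components with respect to $p$:

$$\dot a_0=0,\qquad \dot a_{1/2}=2a\circ\dot p,\qquad \dot h_1=0,\qquad\dot h_{1/2}=-2h\circ\dot p. \tag{4.5}$$

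Thus $\langle\dot a,\dot h\rangle=-4\langle a\circ\dot p,h\circ\dot p\rangle$. The same calculation applies to $q$, so (4.4) becomes

$$\langle a\circ\dot p,s\circ\dot p\rangle+\langle b\circ\dot q,x\circ\dot q\rangle=0, \tag{4.6}$$

$$\langle a\circ\dot p,b\circ\dot p\rangle=0. \tag{4.7}$$

*Part 2: an isotropic subspace.* Put $E_1=\mathbb V(p,[s])$ and $E_2=\mathbb V(q,[x])$. Define the linear map $\Lambda:T\to E_1\times E_2$ by $\Lambda\dot k=(u_1,u_2)$, where $u_1$ and $u_2$ are the orthogonal projections of $\dot p$ onto $E_1$ and of $\dot q$ onto $E_2$.

The elements $a$ and $s$ have orthogonal supports, so they share a Jordan frame. In this frame,

$$Q_1(u):=\langle a\circ u,s\circ u\rangle=\frac14\sum_{e_i\preceq p,\ e_j\preceq[s]}\lambda_i(a)\lambda_j(s)\|u_{ij}\|^2,\qquad u\in\mathbb V_{1/2}(p).$$

All coefficients in the sum are nonzero. Hence $Q_1(\dot p)=Q_1(u_1)$, and $Q_1$ is nondegenerate on $E_1$. It is definite there if $\operatorname{rank}p=1$. The same statements hold for $Q_2(u)=\langle b\circ u,x\circ u\rangle$ on $E_2$.

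By (4.6), the nondegenerate form $Q_1\oplus Q_2$ vanishes on the subspace $\Lambda(T)$. Therefore

$$\dim\Lambda(T)\le\tfrac12(\dim E_1+\dim E_2). \tag{4.8}$$

*Part 3: a lower bound.* Apply (4.5) with $h=k$. The component of $\dot k$ in $\mathbb V(p,k)$ is the negative of the component of $\dot p$ there. Since $\mathbb V(p,k)\subset E_1$, it is determined by $u_1$. Likewise, $u_2$ determines the component of $\dot k$ in $\mathbb V(q,k)$.

Thus the orthogonal projection from $T$ to $\mathbb V(p+q,k)$ factors through $\Lambda$. Since $\mathbb V(p+q,k)\subset\mathbb V_{1/2}(k)$ and $T$ has codimension $\kappa$ in $\mathbb V_{1/2}(k)$,

$$\dim\Lambda(T)\ge\dim\mathbb V(p+q,k)-\kappa. \tag{4.9}$$

Together with (4.8), this proves (4.1).

*Part 4: the special cases.* If $\operatorname{rank}p+\operatorname{rank}q=1$, the form $Q_1\oplus Q_2$ is definite. Then $\Lambda=0$, and (4.9) gives (4.2).

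If both ranks are one, then $a$ and $b$ are nonzero multiples of $p$ and $q$. Equation (4.7) says that $\dot p$ has no component in $\mathbb V(p,q)$, so $\dot p\in\mathbb V(p,e-p-q)$. Also, $\dot p=0$ implies $\Lambda\dot k=0$, by (4.6) and the definiteness of $Q_2$. Hence $\dim\Lambda(T)\le\dim\mathbb V(p,e-p-q)$, and (4.9) gives (4.3). □

**Theorem 1** *Let $\mathbb V$ be simple of rank $n\ge2$, and let Assumption 3.1 hold. For $\lfloor n/2\rfloor\le r\le n-1$,*

$$\dim\mathcal A_r\le\dim\mathcal G_r-d\min\{r,\,2r-n+2\}<\dim\mathcal G_r. \tag{4.10}$$

*In particular, for almost every $k\in\mathcal G_r$, problem (1.1) has at most one solution for every $w\in\mathcal K_k$. The set $\mathcal A_n$ is empty, and so is $\mathcal A_{n-1}$ if the problem is strictly feasible.*

**Proof** Take $\Sigma$ from Lemma 4 and $k\in\Sigma$. Write $\alpha=\operatorname{rank}p$ and $\beta=\operatorname{rank}q$. Since $(a,b)\ne0$, we have $\alpha+\beta\ge1$. We compute dimensions by (2.3).

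If $\alpha+\beta=1$, then (4.2) gives $\kappa\ge dr$. If $\alpha=\beta=1$, then (4.3) gives $\kappa\ge d(2r-n+2)$. Otherwise $\max\{\alpha,\beta\}\ge2$, and (4.1) gives

$$\kappa\ge dr(\alpha+\beta)-\tfrac d2\big[\alpha(n-\alpha)+\beta(n-\beta)\big].$$

Since $2r-n\ge-1$, it follows that

$$\begin{aligned}\kappa-d(2r-n+2)&\ge\tfrac d2\big[(\alpha+\beta-2)(2r-n)+\alpha^2+\beta^2-4\big]\\&\ge\tfrac d2\big[\alpha(\alpha-1)+\beta(\beta-1)-2\big]\ge0.\end{aligned}$$

Taking the countable union proves (4.10).

For any ambiguous $k$, we have $0\ne p+q\preceq e-k$. This is impossible for $r=n$. For $r=n-1$, it forces one of $a,b$ to vanish and the other to be a nonzero multiple of $e-k$. Then (3.5) fails at any strictly feasible pair. □

The support map is a submersion from the manifold of rank-$r$ weights onto $\mathcal G_r$. So almost every *weight* of rank $r\ge\lfloor n/2\rfloor$ also gives at most one solution.

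**Remark 1** Continuous differentiability cannot replace analyticity. Let $g:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with zero set $(-\infty,1]$. Its Löwner operator $g_{\mathbb V}(\sum\sigma_ie_i)=\sum g(\sigma_i)e_i$ is continuously differentiable. The derivative is self-adjoint, and its eigenvalues are divided differences of $g$ [13]. Thus $F=x-g_{\mathbb V}(s)$ defines a strictly feasible maximal monotone problem.

For $w=\sum\lambda_ie_i$, any $\sigma_i\ge0$ with $\sigma_ig(\sigma_i)=\lambda_i$ give a solution with $s=\sum\sigma_ie_i$. When $\lambda_i=0$, every $\sigma_i\in[0,1]$ is allowed. Hence every singular weight gives infinitely many solutions.

### 4.2 Sharpness

Let $\mathbb V$ be simple of rank $n\ge2$. Write $e=f_1+f_2$, where $f_1,f_2$ are idempotents of ranks $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. The automorphism $\theta=P(f_1-f_2)$ is the identity on $\mathbb V_1(f_1)\oplus\mathbb V_1(f_2)$ and minus the identity on $\mathbb V(f_1,f_2)$. Take $m=0$ and

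$$F(x,s)=(x-\theta x)+(s+\theta s-2e). \tag{4.11}$$

The two terms lie in different eigenspaces of $\theta$, so $F=0$ means that both vanish. Condition (3.2) holds, and $(e,e)$ is strictly feasible. For matrices, the equations say that $x$ is block diagonal and that both diagonal blocks of $s$ are identities.

**Lemma 6** *Let $w\in\mathcal K$. Suppose that there are primitive idempotents $p_i\preceq f_i$ with $\langle w,p_i\rangle=0$ for $i=1,2$. Then (1.1) with (4.11) has a nontrivial segment of solutions satisfying $x+s\succ0$.*

**Proof** Put $x=(w+\theta w)/2$ and $g=[x]$. Both are fixed by $\theta$. Since $0\preceq w\preceq2x$, we have $w\in\mathbb V_1(g)$. Let $s_0$ be the unique element of $\mathbb V_1(g)$ with $x\circ s_0=w$.

Let $\lambda$ be an eigenvalue of $s_0$ in this subalgebra, with spectral idempotent $h$. Then $\lambda\langle x,h\rangle=\langle w,h\rangle\ge0$ and $\langle x,h\rangle>0$. Thus $s_0\in\mathcal K$. Also, $x\circ(s_0+\theta s_0)=2x$, so $s_0+\theta s_0=2g$.

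We have $\langle x,p_i\rangle=\langle w,p_i\rangle=0$, hence $p_1+p_2\preceq e-g$. Choose $0\ne u\in\mathbb V(p_1,p_2)$. Then $\theta u=-u$ and $u\in\mathbb V_0(g)$. For small $|t|$, the pair $(x,\ s_0+e-g+tu)$ is a solution, and its two components have a sum in $\operatorname{int}\mathcal K$. □

**Theorem 2** *Let $\mathbb V$ be simple of rank $n\ge2$, and let $F$ be given by (4.11).*

*(i) Every weight of rank less than $\lfloor n/2\rfloor$ gives infinitely many solutions.*

*(ii) For $\lfloor n/2\rfloor\le r\le n-2$, the codimension of $\mathcal A_r$ in $\mathcal G_r$ is exactly $d(2r-n+2)$.*

**Proof** (i) The element $P(f_i)w$ is the limit of $P(f_i+\varepsilon e)w$ as $\varepsilon\downarrow0$. Its rank is therefore at most $\operatorname{rank}w<n_i$. So some primitive $p_i\preceq f_i$ satisfies $\langle w,p_i\rangle=\langle P(f_i)w,p_i\rangle=0$, and Lemma 6 applies.

(ii) Consider the triples $(p_1,p_2,k)$ in which $p_i\preceq f_i$ is primitive and $k\preceq e-p_1-p_2$ is an idempotent of rank $r$. They form a fiber bundle over the pairs $(p_1,p_2)$, of total dimension

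$$d(n_1-1)+d(n_2-1)+dr(n-2-r)=\dim\mathcal G_r-d(2r-n+2).$$

Each such $k$ is ambiguous by Lemma 6. Restrict to the open set of triples on which $P(f_i)k$ has rank $n_i-1$ for $i=1,2$. There $p_i=f_i-[P(f_i)k]$, so the projection to $k$ is injective. An injective semialgebraic map preserves dimension. By Theorem 1, it therefore suffices to show that this open set is nonempty.

Split $f_1-p_1$ and $f_2-p_2$ into orthogonal primitive idempotents $e_i$ and $e_i'$. Put $j=n-2-r$, so that $0\le j\le n_1-1$. For $i\le j$, choose $u_i\in\mathbb V(e_i,e_i')$ with $u_i^2=e_i+e_i'$. Then

$$k=\sum_{i\le j}\tfrac12(e_i+e_i'+u_i)+\sum_{i>j}e_i+\sum_{i>j}e_i'$$

is an idempotent of rank $r$, and $P(f_1)k$ and $P(f_2)k$ have the required ranks. □

### 4.3 Weighted Paths and Reducible Cones

**Theorem 3** *Let $\mathbb V$ be simple of rank $n\ge2$, and let $r\ge\lfloor n/2\rfloor$. Suppose that Assumption 3.1 holds and that the problem is strictly feasible. For almost every $k\in\mathcal G_r$, the map $(x,s)\mapsto x\circ s$ is a homeomorphism from*

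$$\{(x,s)\in\mathcal M:\ x,s\in\mathcal K,\ x\circ s\in\mathcal K_k\}$$

*onto $\mathcal K_k$. In particular, the weights $\mu k$ with $\mu>0$ define a continuous path of unique solutions. As $\mu\downarrow0$, this path is bounded and its accumulation points solve the unweighted problem.*

**Proof** Let $(x^0,s^0)$ be strictly feasible, and let $w\in\mathcal K$. For $0<\lambda<1$, put $N_\lambda=\lambda N+(1-\lambda)(x^0-s^0)$. Through (3.1), this map defines a monotone set containing $(x^0,s^0)$.

By Lemma 2, the map $c\mapsto\rho_w(N_\lambda(c))$ is a contraction. By (3.3), its fixed point gives a pair $x,s\in\mathcal K$ in that monotone set with $x\circ s=w$. Monotonicity yields

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\operatorname{Tr}w+\langle x^0,s^0\rangle. \tag{4.12}$$

These pairs are therefore bounded as $\lambda\uparrow1$, and any accumulation point solves (1.1).

If $k$ is not ambiguous, the map in the theorem is thus a continuous bijection. Inequality (4.12) holds for all solutions of (1.1), so the inverse is bounded on bounded sets. Its graph is closed over $\mathcal K_k$, hence it is continuous. The claims about the path follow from the same bound, and Theorem 1 completes the proof. □

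**Theorem 4** *Let $\mathbb V$ be a product of simple algebras of ranks $n_1,\dots,n_l$, and let $r=(r_1,\dots,r_l)$.*

*(i) If Assumption 3.1 holds and $2r_i\ge n_i$ for all $i$, then $\mathcal A_r$ has measure zero in $\mathcal G_r$.*

*(ii) If $r_i<\lfloor n_i/2\rfloor$ for some $i$, then $\mathcal A_r=\mathcal G_r$ for some strictly feasible affine problem satisfying (3.2).*

**Proof** (i) The dimensions in (4.1) add over the factors. Let $\alpha_i,\beta_i$ be the ranks of $p,q$ in the $i$th factor, and let $d_i$ be its Peirce constant. If $n_i=1$, then $r_i=1$ and $\alpha_i=\beta_i=0$. Hence

$$\kappa\ge\sum_{n_i\ge2}\tfrac{d_i}2\big[(\alpha_i+\beta_i)(2r_i-n_i)+\alpha_i^2+\beta_i^2\big]>0.$$

(ii) Use (4.11) on the $i$th factor and the equation $x=s$ on the others. □

This criterion is exact when all $n_i$ are even, for instance for products of irreducible second-order cones of rank two.

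In general, (i) cannot be weakened to $r_i\ge\lfloor n_i/2\rfloor$. On $\mathcal S^n\times\mathcal S^n$, let $\theta$ in (4.11) exchange the factors. If $r_1+r_2<n$, the two blocks of $w$ have a common null vector $\xi\ne0$. The proof of Lemma 6, with $u=(\xi\xi^T,-\xi\xi^T)$, then gives a segment of solutions.

## 5 Jacobian Nonsingularity

We return to the map $\mathcal H$ in (1.2), with any $\tau\in[0,4)$. A solution is *strictly complementary* if $x+s\succ0$. At such a solution of an affine problem satisfying (3.2), uniqueness implies nonsingularity, as the next proof shows. For the orthant and $w=0$, this argument appears in [3, Example 1].

**Theorem 5** *Let $\mathbb V$ be simple of rank $n\ge2$, let $F$ be affine and satisfy (3.2), and let $r\ge\lfloor n/2\rfloor$. For almost every $k\in\mathcal G_r$ and every $w\in\mathcal K_k$, the map $\mathcal H$ is smooth near each strictly complementary solution and has a nonsingular Jacobian there.*

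*For the problem (4.11), every weight of rank below $\lfloor n/2\rfloor$ has a strictly complementary solution with a singular Jacobian.*

**Proof** At a solution $z^*=(0,x,s,y)$, the radicand in (1.2) equals $(x+s)^2$. If $x+s\succ0$, then $\mathcal H$ is smooth near $z^*$, and

$$\mathcal L_{x+s}(\psi'_xa+\psi'_sb)=(2-\tau/2)(x\circ b+s\circ a).$$

Let $(\Delta\mu,a,b,\Delta y)\in\ker\mathcal H'(z^*)$. Then $\Delta\mu=0$ and $x\circ b+s\circ a=0$, and (3.2) gives $\langle a,b\rangle\ge0$. By Lemma 1,

$$a\in\mathbb V_1([x]),\qquad b\in\mathbb V_1([s]),\qquad a\circ b=0.$$

Hence $(x+ta,s+tb,y+t\Delta y)$ solves (1.1) for small $|t|$. If $k$ is not ambiguous, this forces $a=b=0$, and then $\Delta y=0$ by (3.2). Theorem 1 gives the first assertion. For the second, the direction of the segment in Lemma 6 lies in the kernel of the Jacobian. □

Without strict complementarity, even a unique solution and a random weight of almost full rank do not guarantee (1.3).

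**Theorem 6** *Let $\mathbb V=\mathcal S^n$ with $n\ge4$. There is a strictly feasible affine problem satisfying (3.2) that has exactly one solution for every $w\in\mathcal K$ and has the following property. For each $1\le r\le n-3$, there is a nonempty relatively open set of rank-$r$ weights for which the zero $z^*$ of $\mathcal H$ satisfies*

$$\liminf_{z\to z^*}\frac{\|\mathcal H(z)\|}{\|z-z^*\|}=0. \tag{5.1}$$

*For these weights, both the local Lipschitz error bound and (1.3) fail.*

**Proof** See the Appendix. □

## 6 Conclusion and Final Discussion

For maximal monotone analytic problems over an irreducible symmetric cone of rank $n\ge2$, a generic weight of rank $\lfloor n/2\rfloor$ gives at most one solution. No smaller rank does so for all such problems. Only the support has to be generic, so the positive eigenvalues of the weight may be chosen freely and may be arbitrarily small.

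Two questions are not settled here. Theorem 4 does not classify all lists of ranks when some factors have odd rank. Theorem 6 shows that, for $\mathcal S^n$ with $n\ge4$, a rank of at least $n-2$ is needed to guarantee (1.3) generically without strict complementarity. We have not determined the exact rank needed for that property.

## Appendix: The Proof of Theorem 6

Here $e_1,\dots,e_n$ are the coordinate vectors of $\mathbb R^n$, and $\Pi$ is the projector onto the span of $e_3,\dots,e_n$. For $C\in\mathcal S^n$, put

$$h=e_1+\Pi Ce_1,\qquad N(C)=e_2h^T+he_2^T+C_{12}e_2e_2^T.$$

Take $m=0$ and $F(X,S)=X-S-N(X+S)$. The map $N$ is affine, and we denote its linear part by $N'$.

**Part 1: existence and uniqueness.** We have

$$\|N'\Delta\|^2=2\|\Pi\Delta e_1\|^2+\Delta_{12}^2\le\|\Delta\|^2.$$

Equality holds exactly when $\Delta=e_1\eta^T+\eta e_1^T$ with $\Pi\eta=\eta$. In that case,

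$$N'(e_1\eta^T+\eta e_1^T)=e_2\eta^T+\eta e_2^T. \tag{A.1}$$

Thus (3.2) holds. The choice $X+S=2I$, $X-S=e_1e_2^T+e_2e_1^T$ is strictly feasible. By the proof of Theorem 3, every weight has a solution.

If two solutions differ by $(a,b)$, then $a\circ b=0$ by Lemma 3. With $\Delta=a+b$, this says that $\Delta^2=(N'\Delta)^2$. Taking traces shows that $\Delta$ has the form in (A.1). The matrix equation then becomes $\|\eta\|^2(e_1e_1^T-e_2e_2^T)=0$. Hence $\eta=0$, and the solution is unique.

**Part 2: the solution on an open set of weights.** Let $W\succeq0$ have rank $r$ and be close to $W^0=\sum_{i=3}^{r+2}e_ie_i^T$. For $\nu\in[1,2]$, put $B=4W+\nu e_2e_2^T$. Let $\hat B$ be obtained by deleting the first row and column of $B$.

The rank of $B$ is at most $r+1$, while $\hat B$ has at least $r+1$ eigenvalues greater than $1/2$. So both matrices have rank $r+1$, and

$$B=\begin{pmatrix}\zeta^T\\ I\end{pmatrix}\hat B\begin{pmatrix}\zeta&I\end{pmatrix},\qquad \zeta=\hat B^{\dagger}(B_{21},\dots,B_{n1})^T,$$

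where $\dagger$ denotes the pseudoinverse. The vector $\zeta$ is continuous in $\nu$, and it tends to zero uniformly in $\nu$ as $W\to W^0$.

Put $R=\hat B^{1/2}$ and

$$C=\begin{pmatrix}1&\zeta^TR\\R\zeta&R\end{pmatrix},\qquad D=N(C).$$

For $W$ close enough to $W^0$, we have $\zeta^TR\zeta<1$ and $1\le\|h\|^2\le2$ for all $\nu\in[1,2]$. In particular, $C\succeq0$. By the intermediate value theorem, we can choose $\nu$ with $\nu=\|h\|^2$.

Since $Ce_1=h+C_{12}e_2$, direct multiplication gives

$$C(I-e_1e_1^T)C=B,\qquad D^2=Ce_1e_1^TC+\nu e_2e_2^T. \tag{A.2}$$

Therefore $C^2=D^2+4W$. By (3.3), the solution for the weight $W$ is $X=(C+D)/2$, $S=(C-D)/2$.

**Part 3: a curve with small residual.** The column vector $f=(1-\zeta^TR\zeta)^{-1}(1,-\zeta^T)^T$ satisfies $Cf=e_1$. By (A.2), $Bf=0$, so $Wf=0$ and $e_2^Tf=0$. It follows that

$$Df=(h^Tf)e_2=(e_1^TCf)e_2=e_2.$$

Since $r\le n-3$, there is a unit vector $g$ orthogonal to $e_1$, $e_2$ and the range of $W$. Then $Bg=0$. Writing $g=(0,\hat g^T)^T$, we get $R\hat g=0$. Hence $Cg=0$, and then $Dg=0$.

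Let $\Omega=fg^T-gf^T$ and $U_t=\exp(t\Omega)$. The matrix $U_t$ is orthogonal, and $W\Omega=0$ gives $U_t^TWU_t=W$. Thus $X_t=U_t^TXU_t$ and $S_t=U_t^TSU_t$ are positive semidefinite and satisfy $X_t\circ S_t=W$. Consequently, $\psi(0,X_t,S_t)=0$ for all $t$.

We have $C\Omega=e_1g^T$ and $D\Omega=e_2g^T$. So, at $t=0$,

$$\frac{d}{dt}(X_t+S_t)=e_1g^T+ge_1^T,\qquad \frac{d}{dt}(X_t-S_t)=e_2g^T+ge_2^T.$$

By (A.1), $F(X_t,S_t)=O(t^2)$. The curve $z_t=(0,X_t,S_t)$ therefore leaves $z^*$ with nonzero velocity, while $\|\mathcal H(z_t)\|=O(t^2)$. This proves (5.1).

**Part 4: failure of (1.3).** The radicand in (1.2) equals

$$[X+(\tau/2-1)S]^2+\tau(1-\tau/4)S^2+(4-\tau)W+4\mu^2I.$$

It has the form $A^TA$ for a matrix $A$ that is affine in $(\mu,X,S)$. The map $A\mapsto(A^TA)^{1/2}$ is Lipschitz in the Frobenius norm [2], so $\mathcal H$ is Lipschitz. If (1.3) held, Clarke's inverse function theorem [4, Theorem 7.1.1] would give a Lipschitz local inverse of $\mathcal H$ at $z^*$. This contradicts (5.1). □
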